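# Logarithmic depth for every non-degenerate generator: fully non-linear 2BSDE families via neural operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Kratsios, Possamaï and Raonić showed that neural operators of logarithmic depth, constant width and polynomial rank solve families of second-order backward stochastic differential equations (2BSDEs) when the generator is smooth and semi-linear and the data are small. For fully non-linear generators they obtained no rate. We prove that the same rates hold, in the uniform norm, for every uniformly elliptic Lipschitz generator, with random or finite horizon and data of any size. The generator may be non-convex and merely measurable in time and space. Our method also solves uniformly elliptic stochastic games on lattices in logarithmic parallel time. Conversely, bounded depth is impossible unless $\mathsf{TC}^0=\mathsf{NC}^1$.

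## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $W$ be a $d$-dimensional Brownian motion on a filtered probability space. A generator $F$ defines a family of 2BSDEs, indexed by a source $f$ and a terminal datum $g$:

$$X_t=x+\int_0^t\beta_s\,\mathrm ds+\int_0^t\Sigma_s\,\mathrm dW_s,\qquad \tau:=\inf\{t\ge0:X_t\notin\mathcal D\},\tag{SDE}$$

$$\begin{aligned}Y_t&=g(X_\tau)+\int_t^\tau\Big(F(X_s,Y_s,Z_s,\Upsilon_s)+f(X_s)-\tfrac12\mathrm{Tr}[\Sigma_s\Sigma_s^\top\Upsilon_s]\Big)\mathrm ds-\int_t^\tau Z_s\cdot\mathrm dX_s,\\ Z_t&=Z_0+\int_0^tA_s\,\mathrm ds+\int_0^t\Upsilon_s\,\mathrm dX_s.\end{aligned}\tag{2BSDE}$$

A sufficiently smooth solution of

$$F(x,u,\nabla u,\nabla^2u)=-f\ \text{ in }\mathcal D,\qquad u=g\ \text{ on }\partial\mathcal D,\tag{1.1}$$

solves (2BSDE) through $(Y,Z,\Upsilon)=(u,\nabla u,\nabla^2u)(X)$; see [9] and [15, Proposition 3.1]. Replacing $\tau$ by $\tau\wedge T$ leads to the parabolic version of (1.1). Solving the whole family therefore means approximating the operator $\Gamma:(f,g)\mapsto u$.

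Furuya, Kratsios, Possamaï and Raonić [15] prove two theorems about $\Gamma$. For smooth semi-linear equations with small data, accuracy $\varepsilon$ is reached with depth $O(\log(1/\varepsilon))$, constant width, and rank polynomial in $1/\varepsilon$. For fully non-linear equations, the case for which 2BSDEs were introduced, they prove approximability without a rate. There they expect nothing better than the exponential worst-case bounds of operator learning.

Their logarithmic depth comes from a Picard iteration with a fixed contraction factor. No such iteration is known for a general Bellman or Isaacs equation. One can emulate dynamic programming instead, but on a mesh of size $h$ this takes about $h^{-2}$ consecutive steps. For general Markov decision processes dynamic programming is $\mathsf P$-complete [30], and so is believed to be inherently sequential.

Our main result, Theorem 3.1, shows that non-degeneracy alone removes this obstacle. **Every uniformly elliptic or parabolic generator admits neural operators of depth $O(\log(1/\varepsilon))$, width one, and polynomial rank.** The constants depend on the generator only through its structural bounds.

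The construction does not iterate on a single approximate solution. It keeps, for each cube at each scale, a list of candidates for the restriction of $u$ to that cube. Smaller cubes supply accuracy, since compatible candidates can be glued. Larger cubes limit the length of the lists, since the Krylov–Safonov estimate leaves only boundedly many distinguishable candidates near each coarser one. All lists are updated at once in a bounded number of layers, and each update halves the error at every scale.

### 1.1 Related literature

Lanthaler and Stuart [25] proved that operators known only to be Lipschitz or $C^k$ can require exponentially large models. Better bounds use structure, such as holomorphy for linear elliptic problems (Marcati and Schwab [28]). For non-linear equations, the logarithmic or squared-logarithmic depth bounds of Furuya and Kratsios [14], of [15], of Furuya, Taniguchi and Okuda [16], and of Schaeffer [32] all concern semi-linear problems and unroll a Picard iteration. In the fully non-linear case a contraction is available under a Cordes condition, which keeps the operator close to the Laplacian; see Smears and Süli [33] and Sprekeler and Tran [34].

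Without such a condition, the closest work is that of Blessing, Schmocker and Sgarabottolo [3]. They approximate convex monotone semigroups by composing one neural operator per time step, so the depth grows with the number of steps. Monotone finite-difference schemes have algebraic rates for regular coefficients (Caffarelli and Souganidis [6], Krylov [22]), and unrolling value iteration for them gives depth polynomial in $1/\varepsilon$. We add the following.

1. *Logarithmic depth* for all non-degenerate generators, and for the associated 2BSDE families (Theorems 3.1 and 3.2).
2. *An explicit parallel algorithm*, which takes the coefficients of a discrete Isaacs equation as input (Theorem 3.3).
3. *A lower bound.* Improving the depth by more than a factor $\log\log(1/\varepsilon)$ would give a new simulation of Boolean formulas by threshold circuits (Theorem 3.4).

Several ingredients have precedents. Covering a set of solutions by means of a smoothing estimate for differences is standard in the theory of attractors (Málek and Pražák [27]), and its linear counterpart underlies Bebendorf and Hackbusch [2]. Chen, Li, Lu and Wright [8] use dictionaries of local solutions in a Schwarz iteration. Computing with many guesses in parallel goes back to Nievergelt [29]. Updating all levels of a tree at once is the principle of Cole's merge sort [10], and shifted rounding appears in Saks and Zhou [31].

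## 2 Preliminaries

### 2.1 Notation

We treat two cases together.

- **(E)** $\mathcal O:=\mathcal D$, $\partial_*\mathcal O:=\partial\mathcal D$ and $n:=d$. Points are $\xi=x$, and all terms involving $t$ are omitted.
- **(P)** $\mathcal O:=(0,T)\times\mathcal D$, $\partial_*\mathcal O:=([0,T]\times\partial\mathcal D)\cup(\{T\}\times\overline{\mathcal D})$ and $n:=d+1$. Points are $\xi=(t,x)$.

After rescaling, we assume $\overline{\mathcal O}\subset(-1,1)^n$. Fix $0<\lambda\le\Lambda$ and $\theta\in(0,1]$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $(\mathcal O,\lambda,\Lambda,\theta)$. We write $\|\cdot\|_V$ for the supremum norm on $V\cap\overline{\mathcal O}$, $\|\cdot\|$ for that on $\overline{\mathcal O}$, and $[\cdot]_\theta$ for the Hölder seminorm. The data range over

$$\mathcal B:=\big\{(f,g)\in C(\overline{\mathcal O})^2:\ \|f\|,\ \|g\|,\ [f]_\theta,\ [g]_\theta\le1\big\}.$$

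For a symmetric matrix $\gamma$, let $\mathcal M^+(\gamma):=\Lambda\mathrm{Tr}[\gamma^+]-\lambda\mathrm{Tr}[\gamma^-]$. Put

$$P(y,z,\gamma):=\mathcal M^+(\gamma)+\Lambda|z|+\Lambda y^-,\qquad \mathcal P[w]:=\partial_tw+P(w,\nabla w,\nabla^2w).$$

Inequalities for $\mathcal P[w]$ are meant in the viscosity sense.

### 2.2 Generators and solution operators

We study

$$\partial_tu+F(\xi,u,\nabla u,\nabla^2u)=-f\ \text{ in }\mathcal O,\qquad u=g\ \text{ on }\partial_*\mathcal O.\tag{2.1}$$

**Assumption 2.1.** $F$ is Borel measurable, $|F(\xi,0,0,0)|\le1$, and for all arguments

$$F(\xi,y,z,\gamma)-F(\xi,y',z',\gamma')\le P(y-y',z-z',\gamma-\gamma').$$

Thus $F$ is uniformly elliptic, Lipschitz in $(y,z,\gamma)$, and non-increasing in $y$. This covers all uniformly elliptic Bellman and Isaacs generators with bounded measurable coefficients and non-negative discount. Solutions need not be unique in this generality, so we isolate the properties that we use.

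**Definition 2.2.** A map $\Gamma:C(\overline{\mathcal O})^2\to C(\overline{\mathcal O})$ is *admissible* if, for all data, $\Gamma(f,g)=g$ on $\partial_*\mathcal O$ and

$$\mathcal P[\pm\Gamma(f,g)]\ge-1-|f|,\qquad \mathcal P[\Gamma(f,g)-\Gamma(f',g')]\ge f'-f\qquad\text{in }\mathcal O.$$

**Proposition 2.3.** *Under Assumption 2.1 there is an admissible $\Gamma$ such that each $\Gamma(f,g)$ is an $L^n$-viscosity solution of (2.1), in the sense of [5, 13].*

We call such a $\Gamma$ a solution operator of $F$. An $L^n$-viscosity solution lies between any strong subsolution and any strong supersolution, and it is an ordinary viscosity solution when $F$ is continuous [5, 13]. So $\Gamma(f,g)$ is the usual solution whenever a strong solution exists, or $F$ is continuous and viscosity solutions are unique.

### 2.3 Deep learning

Let $\sigma:=\mathrm{ReLU}$ and $\chi(\xi):=\sigma(1-\max_l\xi_l^+-\max_l\xi_l^-)$. This is the standard piecewise linear finite element on $\mathbb R^n$. It is a ReLU network of fixed size, and its integer translates sum to one. A *hat* is a positive multiple of a translate and dilate of $\chi$.

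**Definition 2.4.** A *neural operator of depth $L$ and rank $N$* is a map

$$\widehat\Gamma(f,g)=\sum_i\Phi_i\bigg(\Big(\int_{\mathcal O}f\pi_l,\int_{\mathcal O}g\pi_l\Big)_l\bigg)\chi_i.$$

Here the $\chi_i$ are hats of height one, and the $\pi_l$ are hats of integral one supported in $\mathcal O$. The map $\Phi$ is a ReLU network with $L$ hidden layers, at most $N$ neurons in every layer, and all weights and biases in $[-N,N]\cap N^{-1}\mathbb Z$.

Each weight thus has $O(\log N)$ bits. The map $\widehat\Gamma$ has the encoder–processor–decoder form used in [15]. It is also an integral neural operator [20] of *width one*. To see this, take hats $e_1,\dots,e_N$ with disjoint supports in $\mathcal O$, and store $z\in\mathbb R^N$ as $v=\sum_iz_ie_i$. The layer $z\mapsto\sigma(\mathsf Wz+\mathsf b)$ becomes

$$v\longmapsto\sigma\Big(\int_{\mathcal O}k(\cdot,\xi')v(\xi')\,\mathrm d\xi'+\sum_i\mathsf b_ie_i\Big),\qquad k(\xi,\xi'):=\sum_{i,l}\mathsf W_{il}\frac{e_i(\xi)e_l(\xi')}{\|e_l\|_{L^2}^2},$$

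which has one channel and a kernel of rank at most $N$.

## 3 Main results

### 3.1 Logarithmic depth

**Theorem 3.1.** *In both cases (E) and (P), there is $C=C(\mathcal O,\lambda,\Lambda,\theta)$ with the following property. For every admissible $\Gamma$ and every $\varepsilon\in(0,1/2)$, there is a neural operator $\widehat\Gamma$ of depth $L$ and rank $N$ such that*

$$\sup_{(f,g)\in\mathcal B}\|\Gamma(f,g)-\widehat\Gamma(f,g)\|\le\varepsilon,\qquad L\le C\log(1/\varepsilon),\qquad N\le\varepsilon^{-C}.$$

*In particular, this holds for every generator satisfying Assumption 2.1.*

Data of size $K\ge1$ are covered as well, because $K^{-1}\Gamma(K\,\cdot)$ is admissible. In case (P) the output approximates the solution at all times, although the number of layers is only logarithmic in the time resolution.

The exponent $C$ depends on $d$ and on the Krylov–Safonov constants, and it is large. The theorem concerns representation and makes no claim about gradient training.

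### 3.2 Solutions to the family of second-order BSDEs

Consider case (E). Let $\mathfrak X$ be the set of all processes (SDE) with $x\in\mathcal D$ and progressively measurable coefficients satisfying $|\beta|\le\Lambda$ and $\lambda\mathrm I\le\frac12\Sigma\Sigma^\top\le\Lambda\mathrm I$.

For $u=\Gamma(f,g)$ we set $Y:=u(X)$, $Z:=\nabla u(X)$ and, where it exists, $\Upsilon:=\nabla^2u(X)$. When $u$ is not smooth, this is our definition of the Markovian solution of (2BSDE). The proof below shows that $Z$ is defined $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere. With $\hat u=\widehat\Gamma(f,g)$ and $\nabla^s$ the forward difference gradient of step $s$, put

$$(\widehat Y,\widehat Z,\widehat\Upsilon):=(\hat u,\nabla^s\hat u,\nabla^s\nabla^s\hat u)(X).$$

**Theorem 3.2.** *Let $\Gamma$ be admissible and $\varepsilon\in(0,1/2)$. There are $s\ge\varepsilon^C$ and a neural operator of depth at most $C\log(1/\varepsilon)$ and rank at most $\varepsilon^{-C}$ such that, for all $(f,g)\in\mathcal B$ and $X\in\mathfrak X$,*

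$$\sup_{t\le\tau}|Y_t-\widehat Y_t|\le\varepsilon\quad\text{a.s.},\qquad\mathbb E\int_0^\tau1\wedge|Z_t-\widehat Z_t|\,\mathrm dt\le\varepsilon.$$

*Suppose also that $\Gamma(\mathcal B)$ is bounded in $C^{1,\kappa}$ near a compact set $\mathcal K\subset\mathcal D$, for some $\kappa>0$. Then one can require $|Z_t-\widehat Z_t|\le\varepsilon$ whenever $X_t\in\mathcal K$. Under a $C^{2,\kappa}$ bound, the same holds for $|\Upsilon_t-\widehat\Upsilon_t|$. In these two statements $C$ also depends on $\kappa$, the neighbourhood and the bound.*

### 3.3 The generator as an input

In Theorem 3.1 the weights depend on $\Gamma$ through a table of local solutions. For discretised equations, that table can be computed from the coefficients in bounded depth.

Let $\mathbb V\subset\mathbb Z^d\setminus\{0\}$ be a finite symmetric set containing the coordinate vectors, and let $\bar l:=\max_{l\in\mathbb V}|l|$. For a sufficiently small $h$ that is a power of $1/4$, let $\mathcal D_h$ be the set of $x\in h\mathbb Z^d$ at distance more than $\bar lh$ from $\mathbb R^d\setminus\mathcal D$. Consider operators

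$$\mathcal Lu(x)=\sum_{l\in\mathbb V}\Big(p_l\frac{u(x+hl)-2u(x)+u(x-hl)}{h^2}+q_l\frac{u(x+hl)-u(x)}h\Big)-q_0u(x),\tag{3.1}$$

with $p_l\in[\lambda,\Lambda]$, $|q_l|\le\Lambda$ and $q_0\in[0,\Lambda]$. The discrete Isaacs equation is

$$\max_{a\in\mathsf A}\min_{a'\in\mathsf A}\big\{\mathcal L^{x,a,a'}u(x)+f^{x,a,a'}\big\}=0\ \text{ on }\mathcal D_h,\qquad u=0\ \text{ elsewhere}.\tag{3.2}$$

The coefficients, and the rewards $f^{x,a,a'}\in[-1,1]$, depend arbitrarily on $(x,a,a')$. The unique solution of (3.2) is the value of a stochastic game on the lattice.

**Theorem 3.3.** *Fix $K\in\mathbb N^\star$. Suppose that $|\mathsf A|\le h^{-K}$ and that all coefficients and rewards are integer multiples of $h^K$. There are logspace-uniform Boolean circuits with unbounded fan-in, of depth $C\log(1/h)$ and size $h^{-C}$, which take $\mathcal D_h$, the coefficients and the rewards as input, and return the solution of (3.2) with uniform error at most $h^K$. Here $C$ also depends on $K$ and $\mathbb V$.*

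In other words, the problem is in $\mathsf{AC}^1\subset\mathsf{NC}^2$; see [35] for these classes. Boolean gates are ReLU networks of bounded depth, so one explicit network solves all the equations (3.2). It also solves the underlying PDE whenever the scheme has an algebraic rate, as in [22].

Non-degeneracy is essential here. If $p_l=0$ is allowed, (3.2) can express that $u(x)$ is a constant, or the maximum or minimum of two neighbouring values. For $d\ge3$ any monotone circuit can be laid out in the lattice, so the problem becomes $\mathsf P$-hard.

### 3.4 A lower bound on the depth

Let $\mathsf T_k$ be the complete binary formula of depth $k$ with alternating levels of OR and AND gates.

**Theorem 3.4.** *Consider case (E) with $d\ge2$, $\mathcal D$ a ball, and any $\lambda<\Lambda$. There are a generator $F(x,\gamma)$ satisfying Assumption 2.1 and a constant $C$ such that the following holds for every $k\ge1$. If a neural operator of depth $L\ge1$ and rank $N$ approximates a solution operator of $F$ on $\mathcal B$ with error $C^{-k}$, then $\mathsf T_k$ is computed by a threshold circuit of depth $CL$ and size $(2^kLN)^C$.*

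Every formula of size $m$ is obtained from $\mathsf T_k$, with $k=O(\log m)$, by placing literals and constants at the leaves. Polynomial rank and bounded depth would therefore give $\mathsf{TC}^0=\mathsf{NC}^1$ for the non-uniform classes. Polynomial rank and depth $o\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ would give polynomial-size threshold circuits of depth $o(\log m/\log\log m)$ for all formulas. To our knowledge, the classical bound $O(\log m/\log\log m)$ has not been improved. The lower bound is conditional, and we do not close the remaining $\log\log$ gap.

## Appendix A. Proof of PDE results

### A.1 Approximate subsolutions

The ambient space is $\mathbb R^d$ in case (E) and $[0,\infty)\times\mathbb R^d$ in case (P). We give it the metric $\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. A *cube* $Q=Q(\xi,\rho)$ is an open ball for this metric, and $2Q:=Q(\xi,2\rho)$. The cube $Q_0:=Q(0,1)$ contains $\overline{\mathcal O}$. Except in the growth lemma below, a function on $V$ means a bounded Borel function on $V\cap\overline{\mathcal O}$.

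For $V$ open and $a\ge0$, we write $z\in\mathcal S(V;a)$ if there is a continuous function $w$ on $V$ with

$$\|z-w\|_V\le a,\qquad\mathcal P[w]\ge0\ \text{ in }V\cap\mathcal O,\qquad w\le0\ \text{ on }V\cap\partial_*\mathcal O.$$

This property passes to open subsets. Changing $z$ by at most $a'$ replaces $a$ by $a+a'$. Since $P$ is subadditive, for smooth $\varphi$ we have

$$\mathcal P[w]\ge H\quad\Longrightarrow\quad\mathcal P[w-\varphi]\ge H-\mathcal P[\varphi].\tag{A.1}$$

**Lemma A.1.** *(i) Let $Q$ have radius $\rho\le1$, and let $V\subset2Q$ be open. If $w$ is continuous on $V$, $\mathcal P[w]\ge-a\rho^{-2}$ in $V\cap\mathcal O$, and $w\le a$ on $V\cap\partial_*\mathcal O$, then $w\in\mathcal S(V;Ca)$.*

*(ii) If $z\in\mathcal S(Q_0;a)$, then $z\le a$.*

*Proof.* Choose $B_1,B_2>0$ so that $\psi(x):=B_1-B_2\mathrm e^{2\Lambda x_1/\lambda}$ satisfies $1\le\psi\le C$ and $\mathcal M^+(\nabla^2\psi)+\Lambda|\nabla\psi|\le-1$ for $|x_1|\le2$. If $x_Q$ is the spatial centre of $Q$, then $\psi_Q:=\psi((\cdot-x_Q)/\rho)$ satisfies $\mathcal P[\psi_Q]\le-\rho^{-2}$ on $2Q$. By (A.1), the function $w-a\psi_Q$ proves (i).

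For (ii), let $w$ be associated with $z$. If $w$ were positive somewhere, then $w-\delta(\psi+1/t)$ would have a positive maximum $m$ in $\mathcal O$ for small $\delta>0$. This contradicts $\mathcal P[\delta(\psi+1/t)+m]<0$. ∎

It follows that every admissible $\Gamma$ satisfies

$$\|\Gamma(f,g)\|\le C(1+\|f\|+\|g\|),\qquad\|\Gamma(f,g)-\Gamma(f',g')\|\le C(\|f-f'\|+\|g-g'\|).\tag{A.2}$$

Let $\mathcal P_0$ be $\mathcal P$ without its zero-order term. Put $Q^+(\xi,s):=Q(\xi,s)$ in case (E), and $Q^+(\xi,s):=Q((t+3s^2,x),s)$ in case (P). We use the following form of the weak Harnack inequality of Krylov and Safonov [23]. For viscosity solutions, see [4, 18, 19].

**Growth lemma.** *For each $\nu>0$ there is $c_\nu>0$ with the following property. Let $s\le1$ and $m,H\ge0$. Let $v\ge0$ be continuous on the whole cube $Q(\xi,3s)$, with $\mathcal P_0[-v]\ge-H$ in its Euclidean interior. If $v\ge m$ on a fraction $\nu$ of $Q^+(\xi,s)$, then $v\ge c_\nu m-Cs^2H$ on $Q(\xi,s)$.*

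**Lemma A.2 (Oscillation).** *There is $\alpha>0$ such that, if $\xi\in\overline{\mathcal O}$, $s\le\rho\le1$, $\|z\|_{Q(\xi,\rho)}\le A$ and $\pm z\in\mathcal S(Q(\xi,\rho);a)$, then*

$$\omega(s):=\operatorname*{osc}_{Q(\xi,s)\cap\overline{\mathcal O}}z\le C(s/\rho)^\alpha A+Ca.$$

*Proof.* We may assume $a\le A$. The functions $w_\pm$ associated with $\pm z$ then satisfy $\mathcal P_0[w_\pm]\ge-2\Lambda A$. We claim that, for $15s\le\rho$,

$$\omega(s)\le(1-c)\,\omega(15s)+4a+Cs^2A.\tag{A.3}$$

Let $m_\pm$ be the supremum of $\pm z$ on $Q(\xi,15s)$, so that $\omega(15s)=m_++m_-$.

Suppose first that $Q(\xi,3s)$ misses $\partial_*\mathcal O$, so that its Euclidean interior lies in $\mathcal O$. For one of the two signs, $m_\pm\mp z\ge\omega(15s)/2$ on at least half of $Q^+(\xi,s)$. Apply the growth lemma to $v:=m_\pm+a-w_\pm\ge m_\pm\mp z$. On $Q(\xi,s)$ it gives

$$m_\pm\mp z\ge v-2a\ge c\,\omega(15s)-2a-Cs^2A,$$

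which implies (A.3).

Suppose next that $Q(\xi,3s)$ contains a point $\xi'\in\partial_*\mathcal O$. Then $|z(\xi')|\le a$, so $m_\pm+a\ge0$. Extend $w_\pm^+$ by zero outside $\overline{\mathcal O}$. The extensions are continuous and satisfy $\mathcal P_0[w_\pm^+]\ge-2\Lambda A$. They vanish on a fixed fraction of $Q^+(\xi',4s)$, because $\mathcal D$ is Lipschitz or because $\xi'$ has time $T$. Moreover $Q(\xi,s)\subset Q(\xi',4s)$ and $Q(\xi',12s)\subset Q(\xi,15s)$. The growth lemma, applied to $m_\pm+a-w_\pm^+$, gives

$$\pm z\le a+(1-c)(m_\pm+a)+Cs^2A\quad\text{on }Q(\xi,s).$$

Adding the two inequalities proves (A.3).

We may take $c\le1/2$. Iterating (A.3) then yields $\omega(15^{-i}\rho)\le C(1-c)^iA+4a/c$. ∎

Let $\Gamma$ be admissible and $u=\Gamma(f,g)$, where $\|f\|,\|g\|\le2$ and $[g]_\theta\le K$ with $K\ge1$. By Lemma A.1(i), $\pm(u-g(\xi))\in\mathcal S(Q(\xi,\rho);CK\rho^\theta)$. Lemma A.2 with $s=\rho^2$ gives a constant $\alpha'\in(0,\theta]$ such that

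$$[\Gamma(f,g)]_{\alpha'}\le CK.\tag{A.4}$$

**Lemma A.3 (Packing).** *There is $C_0\ge1$, and for every $K\ge1$ an integer $\mathcal N(K)$, with the following property. Let $Q$ have radius $\rho\le1$, let $\delta>0$, and let $\mathcal Z$ be a family of functions on $2Q$ such that*

$$\|z-z'\|_{2Q}\le K\delta\quad\text{and}\quad z-z'\in\mathcal S(2Q;\delta/C_0)\qquad\text{for all }z,z'\in\mathcal Z.$$

*Then $\mathcal Z$ splits into at most $\mathcal N(K)$ classes, each of $\|\cdot\|_Q$-diameter at most $\delta$.*

It is essential that $C_0$ does not depend on $K$.

*Proof.* Fix $z_0\in\mathcal Z$. For $\xi\in Q\cap\overline{\mathcal O}$, Lemma A.2 bounds the oscillation of $z-z_0$ on $Q(\xi,s)$ by $C(s/\rho)^\alpha K\delta+C\delta/C_0$. Take $C_0:=6C$. Then choose $s/\rho$, depending only on $K$, so that this bound is at most $\delta/3$.

Cover $Q\cap\overline{\mathcal O}$ by cubes $Q(\xi_i,s)$ centred in that set, their number being bounded in terms of $K$. Classify $z$ by the integers $\lfloor3(z-z_0)(\xi_i)/\delta\rfloor$, each of which takes at most $6K+2$ values. Two functions in one class differ by at most $\delta$ on $Q$. ∎

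We now fix a hierarchy of cubes. Put $\rho_j:=4^{-j}$. The only cube of level $0$ is $Q_0$. The cubes of level $j\ge1$ are those $Q(\xi,\rho_j)$ that meet $\overline{\mathcal O}$ and have $x\in\frac{\rho_j}4\mathbb Z^d$ and $t\in\frac{\rho_j^2}{16}\mathbb N$. Every point of the ambient space is within $\rho_j/4$ of this lattice of centres. Hence each cube $Q$ of level $j\ge1$ can be assigned a *parent* of level $j-1$ that contains $2Q\cap\overline{\mathcal O}$.

The *subcubes* of a cube $Q$ of level $j$ are all the cubes of level $j+1$ that meet $2Q\cap\overline{\mathcal O}$. Their number is at most $C$. A subcube of $Q$ need not have $Q$ as its parent.

**Lemma A.4 (Gluing).** *There is $C_1\ge1$ with the following property. Let $Q$ be a cube of the hierarchy, let $a>0$, and let $z$ be a function on $2Q$. If $z\in\mathcal S(Q'\cap2Q;a)$ for every subcube $Q'$, then $z\in\mathcal S(2Q;C_1a)$.*

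*Proof.* Let $Q$ have level $j$, and let $w_{Q'}$ be associated with $z$ on $Q'\cap2Q$. By rescaling a fixed cut-off, choose a smooth $\vartheta_{Q'}$ with values in $[0,1]$ and $\mathcal P[\vartheta_{Q'}]\le C\rho_j^{-2}$. We take it equal to $0$ within distance $\rho_{j+1}/4$ of the centre of $Q'$, and equal to $1$ beyond distance $\rho_{j+1}/2$. On $2Q$ define

$$w(\xi):=\max_{Q'\ni\xi}\big(w_{Q'}(\xi)-3a\,\vartheta_{Q'}(\xi)\big).$$

At each point some $\vartheta_{Q'}$ vanishes, so $|w-z|\le a$. A term with $\vartheta_{Q'}=1$ is at most $z-2a$, so it never attains the maximum.

If $\xi\notin Q'$, then $\vartheta_{Q'}=1$ near $\xi$. Near $\xi$, the function $w$ is therefore the maximum over the fixed set of subcubes containing $\xi$. It follows that $w$ is continuous, that $w\le0$ on $2Q\cap\partial_*\mathcal O$, and, by (A.1), that $\mathcal P[w]\ge-Ca\rho_j^{-2}$. Lemma A.1(i) concludes the proof. ∎

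### A.2 Refining all scales at once

Fix a function $u$ on $\overline{\mathcal O}$. A finite list of functions on a cube $Q$ is *$\delta$-good* if

- **(a)** some entry $v$ satisfies $\|v-u\|_Q\le\delta$;
- **(b)** $v-v'\in\mathcal S(Q;2\delta)$ for all entries $v,v'$.

Choose an integer $b$ such that $\eta:=2^{-b}\le1/(24C_0C_1)$, and put $N_0:=\mathcal N(16/\eta)$. All finite sets below are ordered in a fixed way.

**Update of $Q$ with tolerance $\delta$.** The input consists of the lists of the subcubes of $Q$ and, if $Q\ne Q_0$, the list of its parent.

1. Consider every choice of one entry $v_{Q'}$ per subcube such that $\|v_{Q'}-v_{Q''}\|_{Q'\cap Q''}\le2\eta\delta$ for all pairs of subcubes. Each choice defines a *candidate* $v$ on $2Q$: we set $v(\xi):=v_{Q'}(\xi)$, where $Q'$ is the first subcube containing $\xi$.
2. If $Q=Q_0$, select the first candidate.
3. If $Q\ne Q_0$, repeat the following $N_0$ times for each entry $p$ of the parent's list. Select the first candidate $v$, if there is one, such that $\|v-p\|_{2Q}\le2\delta/\eta$ and $\|v-v'\|_Q>\delta/4$ for every $v'$ already selected for $p$.

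The new list consists of the restrictions to $Q$ of the selected candidates. The update does not use $u$.

**Proposition A.5.** *Suppose that the lists of the subcubes are $\eta\delta$-good and that the list of the parent, if any, is $\delta/\eta$-good. Then the new list is $\delta/2$-good.*

*Proof.* Let $v$ and $\tilde v$ be candidates. On $Q'\cap2Q$, the difference $v-\tilde v$ is within $4\eta\delta$ of $v_{Q'}-\tilde v_{Q'}\in\mathcal S(Q';2\eta\delta)$. By Lemma A.4,

$$v-\tilde v\in\mathcal S(2Q;6C_1\eta\delta)\subset\mathcal S\big(2Q;\delta/(4C_0)\big).\tag{A.5}$$

This proves (b) for the new list.

In each subcube choose an entry within $\eta\delta$ of $u$. This choice passes the test in step 1, and it gives a candidate $v^*$ with $\|v^*-u\|_{2Q}\le\eta\delta\le\delta/4$. To prove (a), it suffices to find a selected candidate within $\delta/4$ of $v^*$ on $Q$. If $Q=Q_0$, every candidate has this property, by (A.5) and Lemma A.1(ii).

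Otherwise, let $p$ be an entry of the parent's list within $\delta/\eta$ of $u$. Let $\mathcal Z$ be the set of candidates within $2\delta/\eta$ of $p$ on $2Q$. It contains $v^*$, and its diameter is at most $(16/\eta)(\delta/4)$. By (A.5) and Lemma A.3, it splits into at most $N_0$ classes of $\|\cdot\|_Q$-diameter at most $\delta/4$. The candidates selected for $p$ lie in distinct classes. After $N_0$ attempts, every element of $\mathcal Z$ is therefore within $\delta/4$ of a selected one. ∎

**Corollary A.6.** *Let $\|u\|\le M$ and $J,k^*\in\mathbb N^\star$. Suppose that every cube of level $J$ carries an $M2^{-k^*}$-good list, called its dictionary. Start with the list $(0)$ on every cube of level $j<J$. In round $k=0,\dots,k^*-1$, update all these cubes simultaneously, using at level $j$ the tolerance*

$$\delta_j^k:=M2^{-k}\eta^{\,j-J}.$$

*Then lists of level $j<J$ never have more than $N_0^j$ entries, and the final entry $v$ on $Q_0$ satisfies $\|v-u\|\le M2^{bJ-k^*}$.*

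*Proof.* We claim that after $k$ rounds every list of level $j$ is $\delta_j^k$-good. For the dictionaries this holds because $\delta_J^k\ge M2^{-k^*}$. For $k=0$ it holds because $\delta_j^0\ge M$. Proposition A.5 gives the induction step, since $\delta_{j\pm1}^k=\eta^{\pm1}\delta_j^k$. Finally, the list on $Q_0$ has one entry, and any other new list is at most $N_0$ times as long as the previous list of its parent. ∎

### A.3 Proof of Theorem 3.1

Let $r:=4^{-m}$, where $m\ge1$ is chosen at the end. Put $J:=2m$ and $k^*:=(b+1)J$. In this proof, *polynomial* means at most $r^{-C}$.

**Step 1: quantised data.** Let $\chi_i:=\chi(\cdot/r-i)$, for those $i\in\mathbb Z^n$ for which the support meets $\overline{\mathcal O}$. A *code* $\mathbf c=(c_i,c_i')_i$ is a family of integers in $[-1/r,1/r]$. Put

$$f_{\mathbf c}:=r\sum_ic_i\chi_i,\qquad g_{\mathbf c}:=r\sum_ic_i'\chi_i,\qquad u_{\mathbf c}:=\Gamma(f_{\mathbf c},g_{\mathbf c}).$$

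By (A.2) there is a power of two $M\le C$ that bounds all $u_{\mathbf c}$ and all elements of $\Gamma(\mathcal B)$. By (A.4), $[u_{\mathbf c}]_{\alpha'}\le C/r$. Put $\delta_*:=M2^{-k^*}=Mr^{b+1}$.

Choose a power of two $h\le\rho_J^2/16$, with $1/h$ polynomial, such that every $u_{\mathbf c}$ oscillates by at most $\delta_*/4$ on sets of diameter $\sqrt n\,h$. An *atom* is a non-empty set $\overline{\mathcal O}\cap(I_1\times\dots\times I_n)$, where each $I_l$ is a point of $h\mathbb Z$ or an open interval between consecutive such points. There are polynomially many atoms. For each cube $Q$ of level at most $J$, the sets $Q\cap\overline{\mathcal O}$ and $2Q\cap\overline{\mathcal O}$ are unions of atoms.

A *step function* is constant on atoms and takes values in $\frac{\delta_*}4\mathbb Z\cap[-M,M]$. Every $u_{\mathbf c}$ is within $\delta_*/2$ of a step function.

**Step 2: dictionaries.** Let $Q$ have level $J$, and let $Q=Q^{(J)},Q^{(J-1)},\dots,Q^{(m)}$ be its successive parents. The cube $Q^{(m)}$ has radius $r$. The restriction of $(f_{\mathbf c},g_{\mathbf c})$ to it therefore depends on at most $C$ entries of $\mathbf c$, which we call the *local code*. There are polynomially many local codes.

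Fix one, and let $\mathcal U$ be the set of all $u_{\mathbf c}$ with that local code. By admissibility, differences of elements of $\mathcal U$ belong to $\mathcal S(Q^{(m)};0)$. They are bounded by $2M$. Apply Lemma A.3 repeatedly with $K:=4^{b+2}$. After $i$ applications, $\mathcal U$ is split into at most $\mathcal N(K)^i$ classes of diameter at most $2MK^{-i}$ on $Q^{(m+i)}$. For $i=m$ we obtain polynomially many classes, whose diameter on $Q$ is at most

$$2MK^{-m}=2r\delta_*\le\delta_*/2.$$

Choose one element of each class, and replace it by a step function within $\delta_*/2$. The resulting list is $\delta_*$-good for every $u\in\mathcal U$. It is the dictionary of $Q$ for this local code.

Given $\mathbf c$, Corollary A.6 now produces a step function $v_{\mathbf c}$ with

$$\|v_{\mathbf c}-u_{\mathbf c}\|\le M2^{-J}=Mr.\tag{A.6}$$

**Step 3: one round has bounded depth.** Measure all values in units of $\delta_*/4$. Updates only copy values, so all entries are step functions. Their values, and the thresholds in the update, are integers of polynomial size. Store each list in a fixed polynomial number of slots, where a slot holds a presence bit and one integer per atom.

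For an integer $p$ with $|p|\le B$ and a bit $e$,

$$\mathbf 1_{\{p\ge1\}}=\sigma(p)-\sigma(p-1),\qquad ep=\sigma\big(p-B(1-e)\big)-\sigma\big(-p-B(1-e)\big).$$

Comparisons, and conjunctions or disjunctions of polynomially many bits, thus have bounded depth. So does the selection of the first item $p_i$ whose bit $e_i$ equals one, since that item is $\sum_i\big(e_i\wedge\neg\bigvee_{l<i}e_l\big)p_i$.

To look up a dictionary, compare the local code with all its possible values and select the stored list. In an update, a cube has at most $C$ subcubes, so there are polynomially many choices of slots in step 1. We test them all in parallel. Each test is a conjunction of presence bits and comparisons, and the values of each candidate are read from fixed positions. Step 3 of the update consists of $N_0\le C$ consecutive selections, made in parallel for all $p$.

There are polynomially many cubes, so one round has depth at most $C$ and polynomial width. Fix points $\xi_i\in\overline{\mathcal O}\cap\operatorname{supp}\chi_i$. The map $\mathbf c\mapsto(v_{\mathbf c}(\xi_i))_i$ is then computed exactly by a ReLU network $\Psi$ of depth at most $Ck^*\le Cm$ and polynomial width. We clip its outputs to $[-M,M]$, which has no effect when the input is a code.

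**Step 4: real inputs.** For each $i$ choose a hat $\pi_i$ of integral one, supported in $\mathcal O$ within distance $r$ of $\xi_i$. For $(f,g)\in\mathcal B$, let $y_1,\dots,y_I\in[-1,1]$ be the numbers $\int f\pi_i$ and $\int g\pi_i$. Let $S$ be the least power of two with $S\ge I/r$. For $s\in\{0,\dots,S-1\}$, let $\mathbf c^s$ be the code with entries $\lfloor y_l/r+s/S\rfloor$. Its data are within $Cr^\theta$ of $(f,g)$. By (A.2) and (A.6),

$$\|v_{\mathbf c^s}-\Gamma(f,g)\|\le Cr^\theta.$$

We replace the floor function by the network

$$y\longmapsto-\frac1r+\sum_{p=1-1/r}^{1/r}\Big(\sigma\big(S(y-p)+1\big)-\sigma\big(S(y-p)\big)\Big).$$

On $[-1/r,1/r+1)$ it equals $\lfloor y\rfloor$, unless the fractional part of $y$ exceeds $1-1/S$. For each $l$, this exception occurs for at most one shift $s$. The code $\mathbf c^s$ is therefore computed exactly for all but a fraction $I/S\le r$ of the shifts.

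Let $\Phi$ run $S$ copies of $\Psi$ in parallel, one per shift, and average their outputs. Then $|\Phi_i-\Gamma(f,g)(\xi_i)|\le Cr^\theta+2Mr$. Since the $\chi_i$ sum to one on $\overline{\mathcal O}$, (A.4) gives

$$\Big\|\sum_i\Phi_i\chi_i-\Gamma(f,g)\Big\|\le Cr^{\alpha'}.$$

All weights are dyadic rationals with polynomial numerators and denominators. Taking the least $m\ge1$ with $Cr^{\alpha'}\le\varepsilon$ proves the theorem. ∎

### A.4 Proof of Theorem 3.3

Replace $\overline{\mathcal O}$ by $\mathcal X:=h\mathbb Z^d\cap(-1,1)^d$, $\mathcal O$ by $\mathcal D_h$, and $\partial_*\mathcal O$ by $\mathcal X\setminus\mathcal D_h$. Replace $\mathcal P$ by $\mathcal P_h$, the supremum of all operators (3.1). In the definition of $\mathcal S(V;a)$, require $\mathcal P_h[w]\ge0$ only at those points of $\mathcal D_h$ whose stencil lies in $V$.

For $h\le\lambda/\Lambda$, the off-diagonal coefficients in (3.1) are at least $\lambda h^{-2}$. Thus $\mathcal P_h$ is sublinear, and $\mathcal P_h[w](x)\ge\mathcal P_h[w'](x)$ whenever $w\ge w'$ on the stencil with equality at $x$. We check the lemmas of Section A.1 for radii at least $s_0h$, where $s_0$ is a large constant power of $4$.

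- **Lemma A.1.** Take a larger exponent in $\psi$, depending on $\mathbb V$. Taylor's formula gives $\mathcal P_h[\psi_Q]\le-\rho^{-2}$ for $\rho\ge s_0h$. The rest of the proof is unchanged. In particular, the solution of (3.2) is bounded by a constant power of two $M$.
- **Lemma A.2.** A subsolution for $\mathcal P_h$ is a subsolution for the linear operator that attains the supremum. The discrete weak Harnack inequality of Kuo and Trudinger [24, Section 4] therefore gives the growth lemma, with counting measure, for $s\ge s_0h$. If $Q(\xi,3s)$ misses $\mathcal X\setminus\mathcal D_h$, all its lattice points lie in $\mathcal D_h$. If $\xi'\notin\mathcal D_h$, a fixed fraction of the lattice points of $Q(\xi',4s)$ lies outside $\mathcal D$. The proof thus applies for $s\ge s_0h$.
- **Lemma A.3.** The proof applies if the radius $s$ chosen there is at least $s_0h$. Otherwise the number of lattice points in $Q$ is bounded in terms of $K$, and we use all of them as the points $\xi_i$.
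- **Lemma A.4.** A subcube that attains the maximum at $x$ has its centre within $\rho_{j+1}/2$ of $x$. It contains the stencil of $x$ if $\rho_{j+1}\ge s_0h$. The monotonicity of $\mathcal P_h$ then gives the same inequality for $w$.

Hence Corollary A.6 holds with $J$ defined by $\rho_J=s_0h$. Take $k^*:=bJ+\log_2(Mh^{-K})$, so that the final error is $h^K$. Put $\delta_*:=M2^{-k^*}$ and $\delta':=\delta_*/C_2$, where $C_2$ is a large constant power of two.

Let $Q$ have level $J$. Consider the functions on $Q\cap\mathcal X$ that take values in $\delta'\mathbb Z\cap[-M,M]$ and vanish off $\mathcal D_h$. Since $Q$ contains boundedly many lattice points, there are at most $h^{-C}$ of them. The dictionary consists of those whose residual in (3.2) is at most $C\delta'h^{-2}$ in absolute value, at every point of $\mathcal D_h$ whose stencil lies in $Q$.

For a suitable $C$, independent of $C_2$, the dictionary contains the rounding of $u$. Any two entries satisfy $\mathcal P_h[v-v']\ge-2C\delta'h^{-2}$. By Lemma A.1(i), the dictionary is $\delta_*$-good once $C_2$ is large.

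For fixed $v,x,a,a'$, the comparison of $\mathcal L^{x,a,a'}v(x)+f^{x,a,a'}$ with a threshold depends on $O(\log(1/h))$ input bits. It therefore has a disjunctive normal form of polynomial size. The maximum and minimum over actions add boundedly many layers. So the presence bits of all dictionaries are computed in bounded depth.

The comparisons in Step 3 of Section A.3 also involve $O(\log(1/h))$ bits, and selections are Boolean operations. Each of the $k^*=O(\log(1/h))$ rounds thus has bounded depth and polynomial size. Gates are indexed by boundedly many integers of $O(\log(1/h))$ bits, and the wiring is given by elementary arithmetic on them. The circuits are therefore logspace-uniform. ∎

### A.5 Proof of Theorem 3.4

By scaling, let $\mathcal D$ be the unit ball. Let $G$ be the radial harmonic function with $G'(r)=-r^{1-d}$ and $G(1)=0$. The value of a gate will be stored as the coefficient, or *charge*, of a translate of $G$. With $\|\cdot\|_1$ the trace norm, we have

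$$\mathcal M^+(\gamma)=\tfrac{\Lambda+\lambda}2\mathrm{Tr}[\gamma]+\tfrac{\Lambda-\lambda}2\|\gamma\|_1,\qquad\text{and hence}\qquad\mathcal M^+(\pm\nabla^2G(x))\ge c|x|^{-d}.\tag{A.7}$$

**Step 1: one cell.** For $\mathbf q=(q,q_1,q_2)$ put $\bar q:=q_1+q_2$. Let $\mathcal C$ be the set of $\mathbf q$ such that $|q|,|q_1|,|q_2|,|\bar q|\in[\frac1{10},10]$, and such that $q>0$ implies $\bar q>0$. We construct a cell

$$\Omega=B(0,1)\setminus\big(B(x_1,\kappa)\cup B(x_2,\kappa)\big)$$

and smooth functions $U_{\mathbf q}$ on $\overline\Omega$, linear in $\mathbf q$, with three properties:

- $\nabla U_{\mathbf q}=q\nabla G$ for $|x|\ge1/2$;
- $\nabla U_{\mathbf q}=q_i\nabla G(\cdot-x_i)$ near $\partial B(x_i,\kappa)$;
- $\mathcal M^+(\nabla^2U_{\mathbf q})\ge0$ in $\Omega$ for every $\mathbf q\in\mathcal C$.

On $r_0\le|x|\le1$, let $U_{\mathbf q}$ be radial with $U_{\mathbf q}'=-\mu(r)r^{1-d}$, where $\mu:=(1-\zeta)\bar q+\zeta q$. Here $\zeta$ is smooth and non-decreasing, vanishes near $r_0$, and equals one on $[1/2,1]$. Normalise $U_{\mathbf q}$ to equal $\bar qG$ near $r_0$. Its Laplacian is $-\mu'r^{1-d}$, and $-\mu r^{-d}$ is an eigenvalue of its Hessian. By (A.7),

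$$r^d\mathcal M^+(\nabla^2U_{\mathbf q})\ge-\tfrac{\Lambda+\lambda}2r\mu'+\tfrac{\Lambda-\lambda}2|\mu|.$$

This is non-negative if $q\le\bar q$. If $q>\bar q$ and $\mathbf q\in\mathcal C$, then $q$ and $\bar q$ have the same sign, so $|\mu|\ge1/10$. For small $r_0$ we can make $r\zeta'$ as small as we wish, and the right-hand side is again non-negative.

Next take $x_2=-x_1\ne0$ and put $H:=\sum_iq_iG(\cdot-x_i)$. On $r_0/2\le|x|\le r_0$, pass from $\bar qG$ to $H$ with a fixed cut-off. The Hessian there is $\bar q\nabla^2G+O(|x_1|)$, so (A.7) gives the required sign when $|x_1|$ is small.

For $|x|\le r_0/2$ take $U_{\mathbf q}:=H$, with one modification. In $B(x_i,3\kappa)$, use a cut-off to make the term centred at the other point equal, on $B(x_i,2\kappa)$, to its value at $x_i$. The modified term has Hessian $O(\kappa^{-1})$, whereas the term centred at $x_i$ contributes at least $c\kappa^{-d}$ by (A.7). Since $d\ge2$, a small $\kappa$ completes the construction.

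**Step 2: the generator.** Place a rescaled copy of $\Omega$ in each hole, and repeat indefinitely. Each node $\nu$ of depth $j$ in the infinite binary tree receives a cell $\Omega_\nu=x_\nu+\kappa^j\Omega$ and functions

$$U^\nu_{\mathbf q}:=\kappa^{j(2-d)}U_{\mathbf q}\big((\cdot-x_\nu)/\kappa^j\big).$$

This scaling preserves charges. Encode false and true by $1$ and $2$. Let $\diamond$ be the maximum or the minimum, according to the parity of $j$. For $y\in\{1,2\}^2$ put

$$\mathbf q^\pm(y):=(y_1\diamond y_2,\,y_1,\,y_2)\pm\tfrac1{10}(1,1,1),\qquad\mathcal A:=\{10^{-i}:i\in\mathbb N\}\cup\{0\}.$$

We claim that, for all $a,a'\in\mathcal A$ and all $y,y'$,

$$a\,\mathbf q^-(y)-a'\mathbf q^+(y')\in\max\{a,a'\}\,\mathcal C.\tag{A.8}$$

The case $a=a'=0$ is trivial; otherwise divide by $\max\{a,a'\}$. If $a\ne a'$, the three entries have the same sign and absolute values in $[0.6,2.1]$. If $a=a'$, each entry is an integer minus $0.2$, and $\bar q$ is an integer minus $0.4$. In that case $q>0$ means $y_1\diamond y_2>y_1'\diamond y_2'$. This forces $y_1+y_2>y_1'+y_2'$, so $\bar q>0$. The claim follows.

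For $x\in\Omega_\nu$ with $|x-x_\nu|<\kappa^j/2$, define

$$F(x,\gamma):=\inf_{a'\in\mathcal A,\ y'\in\{1,2\}^2}\mathcal M^+\big(\gamma-a'\nabla^2U^\nu_{\mathbf q^+(y')}(x)\big).$$

At all other points put $F(x,\gamma):=\lambda\mathrm{Tr}[\gamma]$. By (A.8), Step 1 and the harmonicity of $G$, throughout $\Omega_\nu$ we have

$$F\big(x,a\nabla^2U^\nu_{\mathbf q^-(y)}\big)\ge0\ge F\big(x,a\nabla^2U^\nu_{\mathbf q^+(y)}\big)\qquad\text{for all }a\in\mathcal A,\ y\in\{1,2\}^2.\tag{A.9}$$

Taking $a=0$ gives $F(x,0)=0$. Assumption 2.1 now follows from the subadditivity of $\mathcal M^+$.

**Step 3: evaluating the formula.** Fix $k$. Give the nodes of depth $k$ input values $y_\nu\in\{1,2\}$, and give the nodes above them the values of their gates. Let $V$ be a smooth radial function on the unit ball that is constant on $B(0,1/2)$, equals $G$ near the boundary, and has $\Delta V\le0$. Let $V^\nu$ be its rescaling, as in Step 2. Put

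$$f_y:=-a\lambda\sum_{\nu\text{ of depth }k}y_\nu\,\Delta V^\nu,$$

each term being extended by zero. We can choose $a\in\mathcal A$ with $a\ge c\kappa^{k(d+1)}$ so that $(f_y,0)\in\mathcal B$ for all inputs.

Define $u^\pm$ as $aU^\nu_{\mathbf q^\pm(y_{\nu1},y_{\nu2})}$ on each cell of depth less than $k$, and as $a(y_\nu\pm\frac1{10})V^\nu$ on each ball of depth $k$. The gradients agree near all interfaces. Adding a constant on each piece therefore makes $u^\pm$ smooth and zero on $\partial\mathcal D$.

On the cells, (A.9) shows that $u^-$ is a subsolution and $u^+$ a supersolution of (1.1) with source $f_y$. On a ball of depth $k$ the same holds, because

$$F(x,\nabla^2u^\pm)+f_y=\pm\tfrac{a\lambda}{10}\Delta V^\nu.$$

Hence $u^-\le\Gamma(f_y,0)\le u^+$. At a point $x_0$ with $|x_0|=1/2$, this reads

$$\bigg|\frac{\Gamma(f_y,0)(x_0)}{aG(x_0)}-y_{\mathrm{root}}\bigg|\le\frac1{10}.$$

An approximation with error $C^{-k}\le aG(x_0)/10$ therefore determines the value of $\mathsf T_k$.

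**Step 4: the circuit.** The inputs $\int f_y\pi_l$ of $\Phi$ are linear in $y$. The Lipschitz constant and the outputs of $\Phi$ are at most $(2N^2)^{L+1}$. Round the coefficients of these linear forms, and the numbers $\chi_i(x_0)$, to $C(k+L\log N)$ binary digits. This changes $\widehat\Gamma(f_y,0)(x_0)$ by at most $aG(x_0)/10$.

After clearing denominators, each layer consists of iterated additions, multiplications and sign tests on integers of that order of length. These operations have threshold circuits of bounded depth and polynomial size [7]. A final comparison gives $\mathsf T_k$. ∎

### A.6 Proof of Proposition 2.3

Extend $F$ by $\lambda\mathrm{Tr}[\gamma]$ outside $\mathcal O$, and mollify it in $\xi$. The resulting generators $F_i$ satisfy Assumption 2.1 and

$$|F_i(\xi,y,z,\gamma)-F_i(\xi',y,z,\gamma)|\le K_i|\xi-\xi'|\,(1+|y|+|z|+|\gamma|).$$

For continuous data, (2.1) with generator $F_i$ has a viscosity solution $\Gamma_i(f,g)\in C(\overline{\mathcal O})$ by [12]. The first inequality of Definition 2.2 is immediate. We check the second by doubling variables.

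Let $u=\Gamma_i(f,g)$ and $u'=\Gamma_i(f',g')$, and let a smooth $\varphi$ touch $u-u'$ strictly from above at a point of $\mathcal O$. Near that point, maximise $u(\xi)-u'(\xi')-\varphi(\xi)-\frac\mu2|\xi-\xi'|^2$. As $\mu\to\infty$, the maximisers converge to the touching point and $\mu|\xi-\xi'|^2\to0$.

The theorem of sums [11, Theorem 3.2] provides jets of $u-\varphi$ and $u'$ with equal first-order parts, and with spatial matrices $\gamma\le\gamma'$. With $e:=\mathrm{Tr}[\gamma'-\gamma]$, we have $|\gamma'|\le C(e+\sqrt{\mu e})$ by [17, Lemma III.1]. Subtracting the two viscosity inequalities gives

$$f'(\xi')-f(\xi)\le\partial_t\varphi+P\big(u(\xi)-u'(\xi'),\nabla\varphi,\nabla^2\varphi\big)-\lambda e+C'|\xi-\xi'|\big(1+\mu|\xi-\xi'|+e+\sqrt{\mu e}\big),$$

where $C'$ does not depend on $\mu$. By Young's inequality, the last two terms together have non-positive upper limit. So $\Gamma_i$ is admissible.

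By (A.2) the maps $\Gamma_i$ are equi-Lipschitz. By (A.4) and scaling, their values at any Lipschitz datum form a relatively compact set. A subsequence therefore converges at every datum to some $\Gamma$. Viscosity inequalities pass to uniform limits, so $\Gamma$ is admissible. Its values are $L^n$-viscosity solutions of (2.1) by the stability theorems [5, Theorem 3.8] and [13, Theorem 6.1]. ∎

## Appendix B. Proof of stochastic results

We use two known estimates. The first is due to Lin [26]; for viscosity solutions see [4, Lemma 7.8] and [1, Proposition 3.1]. There is $\mu>0$ such that, if $|w|\le1$ and $\mathcal M^+(\nabla^2w)\ge-1$ in $B(0,1)$, then for every $K\ge1$ and every $x\in B(0,1/2)$ outside a set of measure $CK^{-\mu}$, there is $p\in\mathbb R^d$ with

$$w(y)\le w(x)+p\cdot(y-x)+K|y-x|^2\qquad\text{for all }y\in B(0,1).$$

The second is Krylov's estimate [21, Section 2.2]. For $X\in\mathfrak X$ and Borel sets $E\subset\mathcal D$,

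$$\mathbb E\int_0^\tau\mathbf 1_E(X_t)\,\mathrm dt\le C|E|^{1/d}.\tag{B.1}$$

*Proof of Theorem 3.2.* Let $u\in\Gamma(\mathcal B)$, so that $|u|\le C$ and $\mathcal P_0[\pm u]\ge-C$. The chain rule, applied to test functions, gives

$$\mathcal M^+(\nabla^2\mathrm e^{\pm u})\ge\mathrm e^{\pm u}\inf_{z\in\mathbb R^d}\big(-C-\Lambda|z|+\lambda|z|^2\big)\ge-C.$$

Cover $\{x\in\mathcal D:\operatorname{dist}(x,\partial\mathcal D)>\rho\}$ by at most $C\rho^{-d}$ balls of radius $\rho/2$ centred in that set. Apply Lin's estimate, rescaled, to $\mathrm e^u$ and $\mathrm e^{-u}$ on the doubled balls. Since

$$\pm\big(u(y)-u(x)\big)\le\mathrm e^{\mp u(x)}\big(\mathrm e^{\pm u(y)}-\mathrm e^{\pm u(x)}\big),$$

the function $u$ is touched from both sides by paraboloids at every point outside a Borel set $E$ with $|E|\le C(\rho+K^{-\mu})$. At such a point $x$, it is differentiable and

$$|u(y)-u(x)-\nabla u(x)\cdot(y-x)|\le CK\rho^{-2}|y-x|^2\qquad\text{for }|y-x|\le\rho/2.$$

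Letting $\rho\to0$ and $K\to\infty$ shows that $u$ is differentiable almost everywhere. By (B.1), $Z$ is well defined.

Now let $s\le\rho/2$, and apply Theorem 3.1 with accuracy $s^3$. Outside $E$ we have $|\nabla^s\hat u-\nabla u|\le CK\rho^{-2}s$. By (B.1), which also gives $\mathbb E\tau\le C$,

$$\mathbb E\int_0^\tau1\wedge|Z_t-\widehat Z_t|\,\mathrm dt\le C(\rho+K^{-\mu})^{1/d}+CK\rho^{-2}s.$$

Take $\rho:=(c\varepsilon)^d$, $K:=\rho^{-1/\mu}$ and $s:=c\varepsilon\rho^2/K$. This proves the estimates for $Y$ and $Z$. Since $s\ge\varepsilon^C$, the depth and rank are as claimed.

Finally, under a $C^{k,\kappa}$ bound near $\mathcal K$ with $k\in\{1,2\}$, the difference quotients of $\hat u$ of order at most $k$ approximate the corresponding derivatives of $u$ on $\mathcal K$ with error $C(s^\kappa+s)$. It suffices to decrease $s$ so that $s^\kappa\le c\varepsilon$ as well. ∎
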